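\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newtheorem{assume}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fc}{\mathcal{F}_{\rm c}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On linear data-driven stabilization of systems with passive nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For continuous-time systems with a time-varying passive nonlinearity, designs based on the circle criterion often need to feed back the output of the nonlinearity. We ask whether stabilization itself needs this online measurement. If the nonlinearity is passive in each channel and the input does not act directly on the derivative of its argument, we show that every such design can be converted into a linear state feedback with almost the same guaranteed decay rate. More generally, when the high-frequency gain seen by the nonlinearity is symmetric, conversion is possible if the design increases this gain by a factor less than one for general passive nonlinearities, at most one for channelwise passive ones, and at most two if in addition the gain is diagonal. Beyond each threshold we exhibit a plant that even nonlinear dynamic state feedback cannot stabilize. The conditions are linear matrix inequalities in noiseless, sufficiently rich data. For one input and one nonlinearity, we also characterize absolute stabilizability by linear feedback when all the zeros of the plant, except possibly one positive zero, are stable.
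\end{abstract}

\section{Introduction}
A Lur'e system is a linear system in feedback with a memoryless nonlinearity, and it is absolutely stable if it is stable for every nonlinearity in a given class. The circle criterion reduces the design of an absolutely stabilizing controller to a convex program. Using the representation of linear systems by data in \cite{willems,formulas}, Luppi, De Persis and Tesi \cite{source} wrote this program in terms of the samples of an experiment. Further work has addressed the informativity of the data \cite{finsler,qmi}, the cancellation of nonlinearities \cite{cancel}, and performance analysis \cite{noori}. These results use quadratic Lyapunov functions.

For a passive nonlinearity, which may have arbitrarily large gain, the program is often infeasible with a linear law $u=Kx$. It may become feasible with $u=Kx+Mv$, where $v$ is the output of the nonlinearity. The role of $M$ in the feasibility of the circle criterion was studied by Arcak, Kokotovi\'c and Larsen \cite{ak,alk}. In \cite{source} the nonlinearity is unknown, so $M\neq0$ calls for a sensor that measures $v$ during operation. The compressor model of \cite[Example 2]{source} is controlled in this way, and a footnote there states that linear feedback cannot stabilize it. In this paper we ask whether the sensor is required by the plant or only by the quadratic certificate.

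In a bounded sector the answer is classical: the term $Mv$ is matched and can be dominated by a linear high-gain term \cite{bcl}. Related equivalences between gain scheduling and robust state feedback hold for bounded parameters \cite{blanchini}. Domination needs a gain that grows with the sector, and gives nothing for passive nonlinearities. For the compressor, backstepping gives a linear law by exploiting the specific time-invariant characteristic \cite{kkk}. We seek one linear law for the whole time-varying class.

\textbf{Contribution.} Our main result converts a circle criterion design into a linear feedback under one additional matrix inequality, provided that the high-frequency gain of the nonlinear channel is symmetric. We find the best constant in this inequality in three settings, with counterexamples that apply to nonlinear, time-varying and dynamic controllers. The result covers plants for which no linear feedback admits a quadratic Lyapunov function, the compressor among them. For a class of single-channel plants we give conditions that are necessary and sufficient for absolute stabilizability by linear feedback, whereas those of \cite{ak,source} characterize the existence of a quadratic certificate. The proofs use the fact that products of orthogonal projections generate paths of bounded length \cite{gt}.

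\textbf{Structure.} Section~\ref{sec:frame} sets up the problem. The linear controller is derived in Section~\ref{sec:main}, and Section~\ref{sec:sharp} shows that its conditions are sharp. Section~\ref{sec:beyond} treats robustness and single-channel plants. Section~\ref{sec:concl} concludes.

\section{Framework and problem formulation}\label{sec:frame}
Consider the system
\begin{equation}\label{sys}
\dot x=Ax+Bu+Lv,\qquad z=Hx,\qquad v=f(t,z),
\end{equation}
where $x\in\R^n$, $u\in\R^m$, $z,v\in\R^p$, and $H$ has no zero row. The function $f$ is piecewise continuous in $t$ and locally Lipschitz in $z$, uniformly on bounded time intervals. We distinguish two classes.
\begin{enumerate}
\item {\it (Passive nonlinearities)} $f\in\F$ if $z^\top f(t,z)\ge0$ for all $(t,z)$.
\item {\it (Channelwise passive nonlinearities)} $f\in\Fc$ if $z_if_i(t,z)\ge0$ for all $i$ and all $(t,z)$.
\end{enumerate}
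The class $\Fc\subseteq\F$ contains the decoupled passive nonlinearities, and $\Fc=\F$ when $p=1$.

A \emph{gain} is a measurable, locally bounded, diagonal matrix function $D(t)\succeq0$. If $f\in\Fc$, then $f_i$ vanishes on $\{z_i=0\}$. By the Lipschitz property, each solution of \eqref{sys} therefore satisfies $v=D(t)z$ for some gain. Conversely, $D(t)z$ belongs to $\Fc$ for every piecewise constant gain.

By a \emph{state feedback} we mean a controller
\begin{equation}\label{ctrl}
\dot\chi=g(t,\chi,x),\qquad u=h(t,\chi,x)
\end{equation}
of any finite order. Here $g,h$ are continuous, locally Lipschitz in $(\chi,x)$ and zero at $(\chi,x)=0$, and $h$ is bounded on bounded sets of $(\chi,x)$, uniformly in $t$. A \emph{linear feedback} is a law $u=Kx$ with $K$ constant.

\begin{definition}
A controller \emph{absolutely stabilizes} \eqref{sys} for a class of nonlinearities if, for each $f$ in the class, the origin of the closed loop is globally uniformly asymptotically stable.\qedp
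\end{definition}

\begin{definition}
A \emph{circle design} with rate $\alpha>0$ is a triple $(K,M,P)$ with $P\succ0$ such that $A_K:=A+BK$ satisfies
\begin{equation}\label{circle}
A_K^\top P+PA_K\preceq-2\alpha P,\qquad P(L+BM)=-H^\top.
\end{equation}
\end{definition}

Given a circle design, the law $u=Kx+Mv$ makes $(x^\top Px)^{1/2}$ decay at rate $\alpha$ for every $f\in\F$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm and $\dagger$ for the pseudoinverse. The letter $c$ denotes constants that may change from line to line. For a norm $V$, the one-sided directional derivative $V'(x;y)$ is sublinear in $y$ and satisfies
\begin{equation}\label{dir}
V'(x;y)\le V(x+y)-V(x)\le V(y).
\end{equation}
Along an absolutely continuous curve, $\frac{d}{dt}V(x)=V'(x;\dot x)$ almost everywhere.

\subsection{Problem formulation}
The matrix $H$ is known, while $A,B,L$ and $f$ are not. An offline experiment provides $T$ samples of $u,x,\dot x,v$, which form the columns of $U_0,X_0,X_1,F_0$. Thus $X_1=AX_0+LF_0+BU_0$.

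\begin{assume}\label{as:rank}
The matrix $\Psi_0=[X_0^\top\ F_0^\top\ U_0^\top]^\top$ has a right inverse $[Z_1\ Z_2\ Z_3]$, partitioned conformably.\qedp
\end{assume}

The design of \cite[Section IV]{source} consists in solving
\begin{equation}\label{prog}
\begin{aligned}
&X_0Y_1\succ0,\qquad X_1Y_1+Y_1^\top X_1^\top\prec0,\\
&F_0Y_1=0,\qquad X_0Y_2=0,\qquad F_0Y_2=I,\\
&X_1Y_2+X_0Y_1H^\top=0
\end{aligned}
\end{equation}
and setting $P=(X_0Y_1)^{-1}$, $K=U_0Y_1P$, $M=U_0Y_2$. The outcome is a circle design. Under Assumption~\ref{as:rank} every circle design arises in this way, from $Y_1=(Z_1+Z_3K)P^{-1}$ and $Y_2=Z_2+Z_3M$.

The problem is to decide when feasibility of \eqref{prog} implies that \eqref{sys} can be absolutely stabilized without measuring $v$ online. Assumption~\ref{as:rank} determines the model, since $[A\ L\ B]=X_1[Z_1\ Z_2\ Z_3]$. We therefore state the results in terms of circle designs, so that they also apply when a model is given.

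\section{Learning a linear controller from data}\label{sec:main}
The answer involves the high-frequency gains from $-v$ to $z$ without and with the term $Mv$:
\begin{equation}\label{gam}
\Gamma:=-HL,\qquad \Gamma_M:=\Gamma-HBM=HP^{-1}H^\top.
\end{equation}
A nonlinearity of large gain moves $z$ according to $\dot z\approx-\Gamma v$, faster than a given state feedback can react. We first estimate this motion. The next lemma is a special case of a theorem of G\"unt\"urk and Thao \cite{gt}, and we prove it for completeness.

\begin{lemma}\label{lem:proj}
Let $Q_1,\dots,Q_p$ be orthogonal projections in a Euclidean space. There is $c$ such that every finite path $y_{k+1}=Q_{i_k}y_k$ has length $\sum_k|y_{k+1}-y_k|\le c|y_0|$.
\end{lemma}

{\it Proof.} Let $\mathcal V_S=\bigcap_{i\in S}\im Q_i$. For a path $y_0,\dots,y_N$, let $\Delta^2=|y_0|^2-|y_N|^2=\sum_k|y_{k+1}-y_k|^2$. We show by induction on $|S|$ that $\dist(y_0,\mathcal V_S)\le c\Delta$ if the path uses exactly the indices in $S$. Let $j$ be the last index to make its first appearance, say $j=i_k$, and let $S'=S\setminus\{j\}$. Then $|y_k-y_0|\le2\dist(y_0,\mathcal V_{S'})\le c\Delta$, and so $\dist(y_0,\im Q_j)\le c\Delta$. In finite dimension, the distance to the intersection of two subspaces is at most a constant times the sum of the two distances. This proves the claim.

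We now use induction on $p$. Passing to the orthogonal complement, assume $\mathcal V_{\{1,\dots,p\}}=\{0\}$. By the claim, a path that uses all the indices reduces the norm by a fixed factor less than one. Cut a given path into shortest consecutive blocks that use all the indices, the last block being possibly incomplete. Apart from its final step, each block omits an index, so its length is at most $c$ times its initial norm. These norms decrease geometrically.\qedp

The second part of the following lemma says that a channelwise passive nonlinearity cannot move the state without dissipating energy. It is a continuous-time relative of the displacement estimates in \cite{kkm}.

\begin{lemma}\label{lem:fast}
Let $\Gamma=\Gamma^\top\succeq0$.
\begin{enumerate}
\item There is a norm $\Phi$ on $\im\Gamma$ such that
\begin{equation}\label{phi}
\Phi'(z;-\Gamma Dz)\le-|Dz|
\end{equation}
for all $z\in\im\Gamma$ and all diagonal $D\succeq0$.
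\item There is $c$, depending only on $\Gamma$, with the following property. If $z:[0,\tau]\to\im\Gamma$ solves $\dot z=-\Gamma v+d$, where $d$ is integrable and $v=D(t)z$ for a gain $D$, then
\begin{equation}\label{energy}
\int_0^\tau|v|\le c\Big(\int_0^\tau z^\top v\Big)^{1/2}+c\int_0^\tau|d|.
\end{equation}
\end{enumerate}
\end{lemma}

{\it Proof.} 1) Write $\Gamma=CC^\top$ and $z=Cy$, where $C$ has full column rank and rows $a_i^\top$. If $a_i=0$ then $z_i=0$, and we discard this index. Let $Q_i$ be the orthogonal projection onto $a_i^\perp$, and let $\Phi_0(y)$ be the supremum of the lengths of the paths starting at $y$. This is a supremum of seminorms. It is finite by Lemma~\ref{lem:proj} and positive for $y\ne0$, so it is a norm. By definition,
\[
\Phi_0(y)\ge|Q_iy-y|+\Phi_0(Q_iy).
\]
Since $Q_iy-y=-a_iz_i/|a_i|^2$, \eqref{dir} gives $\Phi_0'(y;-a_iz_i)\le-|a_i||z_i|$. By sublinearity, $\Phi(Cy):=\Phi_0(y)/\min_i|a_i|$ satisfies \eqref{phi}.

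2) We use induction on $p$, the case $p=0$ being empty. Set $\Theta=(\int_0^\tau z^\top v)^{1/2}+\int_0^\tau|d|$. If $\Theta=0$, then $v=0$ almost everywhere, so let $\Theta>0$. Choose $j$ that maximizes $|z_j(0)|$, and let $\Lambda\ge1$ be a constant to be fixed below. Part 1) gives
\begin{equation}\label{length}
\int_0^\tau|v|\le\Phi(z(0))+\int_0^\tau\Phi(d),
\end{equation}
which proves \eqref{energy} when $|z_j(0)|\le\Lambda\Theta$.

Suppose $|z_j(0)|>\Lambda\Theta$. Let $[0,t_1]\subseteq[0,\tau]$ be the largest interval on which $|z_j|\ge|z_j(0)|/2$. Every product $z_iv_i$ is nonnegative, so $\int_0^{t_1}|v_j|\le2\Theta^2/|z_j(0)|\le2\Theta$. The other components of $z$ lie in the image of the corresponding principal submatrix of $\Gamma$. They obey an equation of the same form, with the contribution of $v_j$ included in $d$. The induction hypothesis gives $\int_0^{t_1}|v|\le c\Theta$, and hence $|z_j(t)-z_j(0)|\le c'\Theta$ on $[0,t_1]$, with $c,c'$ independent of $\Lambda$. For $\Lambda=\max\{1,2c'\}$ we get $|z_j(t_1)|>|z_j(0)|/2$. Therefore $t_1=\tau$.\qedp

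\begin{theorem}{\it (Giving up the measurement of the nonlinearity)}\label{th:main}
Let $(K,M,P)$ be a circle design with rate $\alpha$, let $\Gamma$ be symmetric, and let $0<\lambda<\alpha$. Define
\begin{equation}\label{Kk}
K_\kappa=K-\kappa(B^\top PB)^\dagger B^\top P.
\end{equation}
There exist $\kappa^*$ and $c$ such that, for every $\kappa\ge\kappa^*$, the solutions of \eqref{sys} with $u=K_\kappa x$ satisfy
\begin{equation}\label{decay}
|x(t)|\le c\,e^{-\lambda(t-t_0)}|x(t_0)|,\qquad t\ge t_0,
\end{equation}
\begin{enumerate}
\item for all $f\in\F$, if $\Gamma_M\prec\Gamma$;
\item for all $f\in\Fc$, if $\Gamma_M\preceq\Gamma$;
\item for all $f\in\Fc$, if $\Gamma$ is diagonal and $\Gamma_M\preceq2\Gamma$.
\end{enumerate}
If $HB=0$, then $\Gamma=\Gamma_M$ is symmetric and case 2) applies to every circle design.
\end{theorem}

{\it Proof.} Choose state coordinates in which $P=I$, and let $\Pi$ be the orthogonal projection onto $(\im B)^\perp$. Then
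\[
x^\top A_Kx\le-\alpha|x|^2,\quad \Pi L=-\Pi H^\top,\quad\Gamma_M=HH^\top,
\]
and the closed loop is
\begin{equation}\label{cl}
\dot x=A_Kx+Lv-\kappa(x-\Pi x).
\end{equation}

1) Let $\hat P^{-1}=I+BM(\Gamma-\Gamma_M)^{-1}M^\top B^\top$. By \eqref{gam}, $\hat P^{-1}H^\top=H^\top+BM=-L$, so $x^\top\hat PLv\le0$. The matrix $\hat P$ is the identity on $\im\Pi$ and leaves $\im B$ invariant. With $w=\Pi x$ and $e=x-w$,
\[
x^\top\hat P\dot x\le-\alpha|w|^2+c|e|(|w|+|e|)-\kappa e^\top\hat Pe.
\]
For large $\kappa$ this is at most $-\lambda x^\top\hat Px$, which gives \eqref{decay}.

2) and 3) In both cases $HH^\top\preceq2\Gamma$, so $\Gamma\succeq0$ and $\im H\subseteq\im\Gamma$. Fix a gain $D$, and let $U(t,s)$ be the transition matrix of
\begin{equation}\label{aux}
\dot x=A_Kx+Lv,\qquad v=D(t)Hx.
\end{equation}
Lemma~\ref{lem:fast} applies to $z=Hx$ with $d=HA_Kx$. All the constants below, including those in $O(\cdot)$, are independent of $D$ and $\kappa$.

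\emph{Step 1: growth of $U$.} By \eqref{length}, the solutions of \eqref{aux} satisfy $|x(t)|\le c|x(s)|+c\int_s^t|x|$. Gr\"onwall's inequality gives
\begin{equation}\label{growth}
\|U(t,s)\|\le c_0e^{c_0(t-s)},\qquad t\ge s.
\end{equation}

\emph{Step 2: contraction over short times.} We claim that
\begin{equation}\label{short}
\|\Pi U(s+\tau,s)\Pi\|\le1-\alpha\tau+c_1\tau^2,\qquad0\le\tau\le1.
\end{equation}
Take $s=0$ and let $x$ solve \eqref{aux} with $x(0)=w=\Pi w$, $|w|=1$. Put
\begin{align*}
\mu(t)&=\int_0^tv,& r(t)&=\int_0^tA_Kx,\\
\ell&=\int_0^\tau|v|,&\mathcal E&=\int_0^\tau z^\top v.
\end{align*}
Then $x(t)=w+L\mu(t)+r(t)$, with $r(t)=O(\tau)$ on $[0,\tau]$ by \eqref{growth}. It follows that $r(\tau)=\tau A_Kw+O(\tau\ell+\tau^2)$. Write $\mu=\mu(\tau)$ and $\Gamma_0=H\Pi H^\top\preceq\Gamma_M$. Squaring $\Pi x(\tau)=w-\Pi H^\top\mu+\Pi r(\tau)$ gives
\begin{align*}
|\Pi x(\tau)|^2\le{}&1-2\alpha\tau-2z(0)^\top\mu+\mu^\top\Gamma_0\mu\\
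&+O(\tau\ell+\tau^2).
\end{align*}
Moreover $z(t)=z(0)-\Gamma\mu(t)+Hr(t)$. Since $\Gamma$ is symmetric,
\[
\mathcal E=z(0)^\top\mu-\tfrac12\mu^\top\Gamma\mu+O(\tau\ell).
\]
With $\mathcal D:=2\mathcal E-\mu^\top(\Gamma_0-\Gamma)\mu$, we obtain
\begin{equation}\label{balance}
|\Pi x(\tau)|^2\le1-2\alpha\tau-\mathcal D+O(\tau\ell+\tau^2).
\end{equation}
It suffices to find a constant $\epsilon>0$ such that
\begin{equation}\label{coercive}
\mathcal D\ge\epsilon\ell^2-O(\tau\ell+\tau^2).
\end{equation}
Indeed, maximizing over $\ell$ in \eqref{balance} then gives $|\Pi x(\tau)|^2\le1-2\alpha\tau+O(\tau^2)$, and \eqref{short} follows from $\sqrt a\le(1+a)/2$.

In case 2), $\Gamma_0\preceq\Gamma$, so $\mathcal D\ge2\mathcal E$. By \eqref{energy}, $\ell^2\le c\mathcal E+c\tau^2$, and \eqref{coercive} holds.

In case 3), $\Gamma\succ0$ because $H$ has no zero row. We first check that $\Gamma_0\prec2\Gamma$. Suppose $y^\top\Gamma_0y=2y^\top\Gamma y$. From $\Gamma_0\preceq\Gamma_M\preceq2\Gamma$ we get $|\Pi H^\top y|=|H^\top y|$, that is, $y^\top HB=0$. Then \eqref{gam} gives $y^\top\Gamma y=y^\top\Gamma_My=2y^\top\Gamma y$, so $y=0$. Hence $\Gamma_0\preceq(2-\delta)\Gamma$ for some $\delta\in(0,1)$.

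Let $\ell_i=\int_0^\tau|v_i|$. Integrating $\frac d{dt}|z_i|\le-\Gamma_{ii}|v_i|+|d_i|$ over $[t,\tau]$ gives $|z_i(t)|\ge\Gamma_{ii}\int_t^\tau|v_i|-O(\tau)$. Multiply by $|v_i(t)|$, integrate and sum over $i$ to find
\[
2\mathcal E\ge\sum_i\Gamma_{ii}\ell_i^2-O(\tau\ell).
\]
Since $\mu^\top(\Gamma_0-\Gamma)\mu\le(1-\delta)\sum_i\Gamma_{ii}\ell_i^2$ and $\ell\le\sum_i\ell_i$, \eqref{coercive} holds again.

\emph{Step 3: the closed loop.} By \eqref{growth} and \eqref{short}, there is $c_2\ge\alpha^2$ such that, for all $\tau\ge0$,
\begin{align*}
&e^{\lambda\tau}\|\Pi U(s+\tau,s)\Pi\|\le\phi(\tau),\\
&\phi(\tau):=1-(\alpha-\lambda)\tau+c_2\tau^2e^{c_2\tau}.
\end{align*}
The function $\phi$ is convex, with $\phi(0)=1$ and $\phi\ge1/2$. Hence $\phi(\tau')\ge\phi(\tau)/2$ whenever $\tau'\ge\tau$. Let $\psi(\tau)=\kappa e^{-\kappa\tau}\phi(\tau)$. Choose $\kappa^*>\max\{c_2,2(c_0+\lambda)\}$ so that, for all $\kappa\ge\kappa^*$,
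\[
\int_0^\infty\psi=1-\frac{\alpha-\lambda}\kappa+\frac{2c_2\kappa}{(\kappa-c_2)^3}\le1.
\]
For these $\kappa$,
\begin{equation}\label{tail}
1-\int_0^\tau\psi\ge\int_\tau^\infty\psi\ge\frac{\psi(\tau)}{2\kappa}.
\end{equation}

Now let $x$ solve \eqref{cl} with $f\in\Fc$, take $t_0=0$, and let $D$ be a gain such that $v=D(t)z$ along this solution. By variation of constants,
\begin{equation}\label{voc}
\begin{aligned}
x(t)={}&e^{-\kappa t}U(t,0)x(0)\\
&+\kappa\int_0^te^{-\kappa(t-s)}U(t,s)\Pi x(s)\,ds.
\end{aligned}
\end{equation}
Thus $\beta(t):=e^{\lambda t}|\Pi x(t)|$ satisfies
\begin{equation}\label{renew}
\beta(t)\le c_0e^{-\kappa t/2}|x(0)|+\int_0^t\psi(t-s)\beta(s)\,ds.
\end{equation}
Integrating \eqref{renew} in time gives
\[
\int_0^t\beta(s)\Big(1-\int_0^{t-s}\psi\Big)ds\le\frac{2c_0}\kappa|x(0)|.
\]
By \eqref{tail}, the integral in \eqref{renew} is at most $4c_0|x(0)|$, so $\beta\le5c_0|x(0)|$. Substituting in \eqref{voc} and using \eqref{growth} yields $e^{\lambda t}|x(t)|\le(c_0+10c_0^2)|x(0)|$. This excludes finite escape and proves \eqref{decay}.\qedp

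\subsection{Discussion}
\subsubsection{Data-based form} Under Assumption~\ref{as:rank}, $\Gamma=-HX_1Z_2$, so its symmetry or diagonality can be checked on the data. The remaining hypothesis adds to \eqref{prog} the linear matrix inequality
\[
HX_0Y_1H^\top+\rho\,HX_1Z_2\preceq0.
\]
Here $\rho=1$ in cases 1) and 2), $\rho=2$ in case 3), and the inequality is strict in case 1). The controller is \eqref{Kk} with $B=X_1Z_3$. The nonlinearity is sampled only during the experiment.

\subsubsection{Absence of peaking} The constant $c$ in \eqref{decay} does not depend on $\kappa$, so the high gain causes no peaking of the state. The threshold $\kappa^*$ depends on the linear part, the design and $\lambda$, but not on $f$. We have not tried to optimize it.

\subsubsection{Quadratic certificates} Case 1) is elementary, and its proof produces a new circle design with $M=0$. In cases 2) and 3) such a design need not exist, as the following example shows.

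\begin{example}\label{ex:surge}
The surge model in \cite[Example 2]{source} is
\begin{equation}\label{surge}
\dot x_1=\tfrac98x_1-x_2-v,\qquad\dot x_2=u,\qquad z=x_1.
\end{equation}
Suppose that, under a linear feedback, $x^\top Px$ is a Lyapunov function for all $f=kz$, $k\ge0$. Letting $k\to\infty$ shows that $PL$ is a multiple of $H^\top$, so $P$ is diagonal. But then $x^\top Px$ increases at $x=(1,0)$ when $f=0$. Thus no linear feedback has a quadratic certificate.

On the other hand, the equality in \eqref{circle} holds with
\begin{equation}\label{surgeP}
P^{-1}=\begin{bmatrix}1&2\\2&5\end{bmatrix},\qquad M=-2.
\end{equation}
The upper left entry of $AP^{-1}+P^{-1}A^\top$ is negative, so $K=-kB^\top P$ completes a circle design for large $k$. Since $HB=0$, Theorem~\ref{th:main} provides an absolutely stabilizing linear feedback.

Here moderate gains can also be found by hand. With $u=\frac{33}4x_1-5x_2$ and $e=x_2-2x_1$,
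\[
\dot x_1=-\tfrac78x_1-e-v,\qquad\dot e=-3e+2v.
\]
For every $f\in\F$, the function $V=2|x_1|+|e|$ satisfies $\dot V\le-\frac74|x_1|-|e|\le-\frac78V$ almost everywhere. The statement in \cite{source} that linear feedback cannot stabilize this system should therefore be read as a statement about circle designs.\qedp
\end{example}

\section{When the measurement cannot be given up}\label{sec:sharp}
We now show that none of the three thresholds can be improved, even with the controllers \eqref{ctrl}.

\begin{theorem}{\it (Sharpness of the thresholds)}\label{th:sharp}
In each of the following cases there is a system \eqref{sys} that has a circle design with $\Gamma_M=\rho\Gamma$, and that no state feedback \eqref{ctrl} absolutely stabilizes for the stated class:
\begin{enumerate}
\item the class $\F$ and $\rho=1$, with $p=2$ and $HB=0$;
\item the class $\Fc$ and any $\rho>1$, with $p$ depending on $\rho$;
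\item the class $\Fc$ and any $\rho>2$, with $p=1$.
\end{enumerate}
\end{theorem}

{\it Proof.} Fix a controller \eqref{ctrl}. We use two observations.

\emph{Patching.} Suppose there is $x^0$ such that, for all $t_0$ and $R$, some $f$ in the class drives the solution from $(x,\chi)(t_0)=(x^0,0)$ out of the ball of radius $R$. Use these functions for $R=1,2,\dots$ on consecutive time intervals of length at least one. This gives one $f$ in the class for which the solutions from $(x^0,0)$ are not bounded uniformly in the initial time. The controller is then not absolutely stabilizing.

\emph{Jumps.} Let $D_0$ be a piecewise constant gain on $[0,1]$, and apply $f=\varepsilon^{-1}D_0((t-t_1)/\varepsilon)z$ on $[t_1,t_1+\varepsilon]$. In the time $s=(t-t_1)/\varepsilon$, the solution converges as $\varepsilon\to0$ to that of
\begin{equation}\label{fast}
dx/ds=LD_0(s)Hx,\qquad d\chi/ds=0.
\end{equation}
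Let $L_i$ be the $i$th column of $L$ and $H_i$ the $i$th row of $H$. If $\Gamma_{ii}>0$ and we let the gain of channel $i$ alone tend to infinity, the time-one map of $x$ in \eqref{fast} tends to
\[
E_i=I+L_iH_i/\Gamma_{ii}.
\]
So, from any state and at any time, some $f\in\Fc$ applies a prescribed finite product of the $E_i$ to $x$ with arbitrarily small error.

1) Take two copies of \eqref{surge}, so that $x_1,x_2,u,v\in\R^2$. Two copies of the design \eqref{surgeP} give $\Gamma_M=\Gamma=I$. Let $J$ be the rotation by $\pi/2$, and let $f=\omega Jz$, which belongs to $\F$. Then $\eta=\dot x_1$ satisfies $\dot\eta=(\frac98I-\omega J)\eta-u$, so
\[
\tfrac d{dt}|\eta|\ge\tfrac98|\eta|-|u|.
\]
Start from a fixed state with $|x_1|=1$ and $x_2=0$, where $|\eta|\ge\omega$. Given $R$, choose $\omega$ larger than the bound of $|h|$ on the ball of radius $R$. If the solution stayed in this ball, $|\eta|$ would grow without bound, which is impossible because $\eta$ is a linear function of $x$. Patching concludes the argument.

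2) and 3) Let $C\in\R^{p\times N}$ have unit rows $a_i^\top$. For $\xi,y,u\in\R^N$ consider
\begin{equation}\label{family}
\dot\xi=\xi+y+\sigma C^\top v,\quad\dot y=u-C^\top v,\quad z=Cy.
\end{equation}
Here $\Gamma=CC^\top$. For $0<\sigma<\rho$, choose $\sigma^2/\rho<b<\sigma$ and set
\[
P^{-1}=\begin{bmatrix}bI&-\sigma I\\-\sigma I&\rho I\end{bmatrix}\succ0,\qquad M=(1-\rho)C^\top.
\]
The equality in \eqref{circle} holds, and the upper left block of $AP^{-1}+P^{-1}A^\top$ is $2(b-\sigma)I\prec0$. With $K=-kB^\top P$ and $k$ large we obtain a circle design with $\Gamma_M=\rho\Gamma$.

The jump $E_i$ replaces $y$ by its projection $Q_iy$ onto $a_i^\perp$ and preserves $\xi+\sigma y$. We choose $C$ and $\sigma$ so that, for some $\nu>2$, every $y$ admits a product $Q$ of the $Q_i$ with
\begin{equation}\label{flip}
\sigma|y-Qy|\ge\nu|y|.
\end{equation}
In case 3), take $N=p=1$, $C=1$ and $2<\sigma<\rho$. Then $Q_1=0$ satisfies \eqref{flip}.

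In case 2), take $N=2$, $1<\sigma<\rho$, $p\ge3$ and $a_i=(\cos(\pi i/p),\sin(\pi i/p))$. Project $y$ successively onto the next $p$ lines $a_i^\perp$ in counterclockwise order. The result has norm at least $\cos^p(\pi/p)|y|$ and makes an angle at most $\pi/p$ with $-y$. Hence $|y-Qy|\ge(1+\cos^{p+1}(\pi/p))|y|$. The factor tends to $2$ as $p\to\infty$, so \eqref{flip} holds for large $p$.

Suppose that the controller is absolutely stabilizing. Start at any time from a state with $|y|<|\xi|$, and apply $f=0$. As long as $|y|<|\xi|$, the norm $|\xi|$ increases. Since the solution converges to zero, it reaches $|y|=|\xi|$ in finite time. At that time apply the jumps in \eqref{flip}. The new state satisfies
\[
|y^+|\le|\xi|,\qquad|\xi^+|=|\xi+\sigma(y-Qy)|\ge(\nu-1)|\xi|.
\]
Since $\nu-1>\nu/2>1$, a sufficiently accurate approximation of the jumps returns the state to $\{|y|<|\xi|\}$ with $|\xi|$ multiplied by at least $\nu/2$. Finitely many repetitions take the solution out of any given ball, and patching gives a contradiction.\qedp

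\begin{rem}
The symmetry of $\Gamma$ cannot simply be removed from Theorem~\ref{th:main}. Let $A=0$, $B=H=I_2$ and $L=-I-2J$. There are circle designs with $\Gamma_M=\rho I$ for every $\rho>0$. However, $E_2E_1$ has the eigenvalue $-4$, so no state feedback is absolutely stabilizing for $\Fc$.\qedp
\end{rem}

\section{Relaxing the circle criterion}\label{sec:beyond}
The equality constraints in \eqref{prog} are destroyed by arbitrarily small errors in the data. For the class $\Fc$, the stability obtained in Theorem~\ref{th:main} nevertheless survives small errors in the model. To see this, we add the norm of Lemma~\ref{lem:fast} to the usual converse Lyapunov norm of a linear differential inclusion \cite{mp}.

\begin{lemma}{\it (Robustness)}\label{lem:rob}
Let $\Gamma=\Gamma^\top\succeq0$ and $\im H\subseteq\im\Gamma$, as is the case under the hypotheses of Theorem~\ref{th:main}. If $u=Kx$ absolutely stabilizes \eqref{sys} for $\Fc$, there are a norm $V$ and $\epsilon>0$ such that
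\begin{equation}\label{strict}
V'(x;A_Kx+Lv)\le-\epsilon(|x|+|v|)
\end{equation}
for all $x$ and all $v=DHx$ with $D\succeq0$ diagonal. Consequently, $K$ remains absolutely stabilizing for $\Fc$ under all sufficiently small perturbations of $A,B,L$.
\end{lemma}

{\it Proof.} Let $U_D(t)$ be the transition matrix of \eqref{aux} from time $0$, for a piecewise constant gain $D$. Suppose that these matrices are unbounded, or that for every integer $j$ some $D$ has $\|U_D(j)\|>1/2$. Patching the gains then gives a linear system that is not uniformly asymptotically stable, a contradiction. Hence $\|U_D(t)\|\le ce^{-\lambda t}$ for some $c,\lambda>0$ independent of $D$.

The norm $V_0(x)=\sup_{D,\,t\ge0}e^{\lambda t}|U_D(t)x|$ decays at rate $\lambda$ under every constant gain, so $V_0'(x;A_Kx+Lv)\le-\lambda V_0(x)$. For $V=V_0+\delta\Phi(Hx)$, \eqref{dir} and \eqref{phi} give
\[
V'(x;A_Kx+Lv)\le-\lambda V_0(x)+\delta\Phi(HA_Kx)-\delta|v|.
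\]
This implies \eqref{strict} for small $\delta>0$. Perturbations $\Delta_A,\Delta_L$ of $A_K,L$ add at most $V(\Delta_Ax+\Delta_Lv)$ to the left side of \eqref{strict}, and the right side absorbs this term when they are small.\qedp

\begin{rem}
The conclusion fails for $\F$ when $p\ge2$. An arbitrarily small change of $L$ makes $HL$ nonsymmetric, and then $\mathrm{tr}(LSH)>0$ for some skew-symmetric $S$. For any $K$, the passive function $f=\omega Sz$ makes the trace of the closed-loop matrix positive when $\omega$ is large.\qedp
\end{rem}

Inequality \eqref{strict} can also be propagated through integrators by backstepping \cite{kkk}. This leads to exact conditions for single-channel plants. By the \emph{zeros} of the plant we mean the roots of $\det\left[\begin{smallmatrix}sI-A&B\\H&0\end{smallmatrix}\right]$, counted with multiplicity.

\begin{theorem}{\it (Exact conditions for one channel)}\label{th:exact}
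Let $m=p=1$ and $L\ne0$. Let $(A,B)$ be stabilizable, and let $H(sI-A)^{-1}B$ not vanish identically.
\begin{enumerate}
\item Suppose that all the zeros have negative real part. Then an absolutely stabilizing linear feedback for $\F$ exists if and only if $HL<0$.
\item Suppose that one zero $s_0$ is positive and all the others have negative real part. Let $q$ be the unique row vector with $q(s_0I-A)=H$ and $qB=0$. Then such a feedback exists if and only if
\begin{equation}\label{exact}
2HL<s_0\,qL<0.
\end{equation}
\end{enumerate}
\end{theorem}

{\it Proof.} Let $r$ be the relative degree and let $y_j=HA^{j-1}x$, $1\le j\le r$. Take $y_{r+1}=HA^rx+HA^{r-1}Bu$ as the new input. In the normal form of $(H,A,B)$ \cite{isidori}, the system reads
\begin{align*}
\dot\zeta&=A_0\zeta+b_0y_1+l_0v,\\
\dot y_j&=y_{j+1}+l_jv,\qquad1\le j\le r,
\end{align*}
where $z=y_1$, $l_1=-\Gamma$, and the eigenvalues of $A_0$ are the zeros.

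In case 2), split off the eigenvalue $s_0$ of $A_0$. The corresponding coordinate $\hat qx$ satisfies $\hat qB=0$ and $\hat qA=s_0\hat q+bH$ for some scalar $b$. Stabilizability implies that $b\ne0$ and that $q=-\hat q/b$ is the only vector with the stated properties. We rescale this coordinate to $\xi=-s_0qx$. When $\Gamma>0$, we have
\begin{equation}\label{core}
\dot\xi=s_0(\xi+y_1)+\sigma\Gamma v,\qquad\dot y_1=y_2-\Gamma v,
\end{equation}
with $\sigma=s_0qL/(HL)$. Condition \eqref{exact} means that $\Gamma>0$ and $0<\sigma<2$.

\emph{Sufficiency.} First regard $y_2$ as the input. In case 1), the law $y_2=-y_1$ and the norm $|y_1|$ satisfy \eqref{strict} for the $y_1$-subsystem. In case 2), positive rescalings of $t$, $y_2$ and $v$ turn \eqref{core} into \eqref{family} with $C=1$. Since $0<\sigma<2$, this system has a circle design with $\Gamma_M=2\Gamma$. Case 3) of Theorem~\ref{th:main} and Lemma~\ref{lem:rob} give a linear law and a norm satisfying \eqref{strict} for the $(\xi,y_1)$-subsystem.

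Suppose now that $j<r$ and that the subsystem ending with $y_j$, written as $\dot\eta=A_j\eta+B_jy_{j+1}+G_jv$, satisfies \eqref{strict} with the law $y_{j+1}=k\eta$ and a norm $V$. Set
\[
e=y_{j+1}-k\eta,\qquad y_{j+2}=k(A_j\eta+B_jy_{j+1})-\kappa e.
\]
Then $\dot e=-\kappa e+(l_{j+1}-kG_j)v$. The derivative of the norm $V(\eta)+\delta|e|$ is at most
\[
-\epsilon(|\eta|+|v|)+(V(B_j)-\delta\kappa)|e|+\delta|l_{j+1}-kG_j||v|.
\]
Choosing $\delta$ small and then $\kappa$ large gives \eqref{strict} for the enlarged subsystem. We repeat this until $j=r$.

The remaining coordinates $\zeta_s$ have a Hurwitz matrix $A_s$ and are driven by $y_1$ and $v$. Take $P_s\succ0$ with $A_s^\top P_s+P_sA_s\prec0$. Adding a small multiple of $(\zeta_s^\top P_s\zeta_s)^{1/2}$ to the norm gives \eqref{strict} for the whole system, and hence absolute stability.

\emph{Necessity.} Let $u=Kx$ be absolutely stabilizing. If $HL\ge0$, then $e^{kLH}$ is unbounded as $k\to\infty$, because $LH\ne0$. By \eqref{fast} and patching this is impossible. Thus $\Gamma>0$, which settles case 1).

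In case 2), suppose that $|1-\sigma|>1$. Start in the set $\{\xi(\xi+y_1)>0\}$ and apply $f=0$. In this set $|\xi|$ increases, so the solution reaches $y_1=-\xi\ne0$ in finite time. There the jump $E_1$ gives $y_1^+=0$ and $\xi^+=(1-\sigma)\xi$. The state is back in the set, with $|\xi|$ multiplied by $|1-\sigma|$. Repeating and patching as in Theorem~\ref{th:sharp} gives a contradiction. Hence $0\le\sigma\le2$.

Finally, $q$ and $H$ are linearly independent. If $\sigma\in\{0,2\}$, an arbitrarily small change of $L$ therefore moves $\sigma$ outside $[0,2]$ and leaves $\Gamma$ unchanged. By Lemma~\ref{lem:rob}, $K$ still absolutely stabilizes the perturbed plant, contrary to what we have just proved.\qedp

Under Assumption~\ref{as:rank}, all the quantities in Theorem~\ref{th:exact} can be computed from the data.

\begin{example}
Consider \eqref{family} with $C=1$ and $\sigma>0$. A circle design always exists. One with $M=0$ requires $\rho=1$ and $\sigma^2<b<\sigma$, so it exists if and only if $\sigma<1$. An absolutely stabilizing linear feedback exists if and only if $\sigma<2$. For $\sigma>2$ no state feedback is absolutely stabilizing. The sensor is thus required only by the certificate when $1\le\sigma<2$, and by the plant when $\sigma>2$.\qedp
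\end{example}

\begin{example}
Consider $\dot x_1=x_2-v$, $\dot x_2=x_3$, $\dot x_3=u$, $z=x_1$. Since $HB=HAB=0$, a circle design would give $HAL=-HA_KP^{-1}H^\top>0$. But $HAL=0$, so \eqref{prog} is infeasible even when $v$ is measured online. The plant has no zeros and $HL=-1$, so by Theorem~\ref{th:exact} it is absolutely stabilizable by linear feedback.\qedp
\end{example}

\section{Conclusions}\label{sec:concl}
We have given conditions under which the online measurement of a passive nonlinearity can be removed from a circle criterion design. For a symmetric high-frequency gain they amount to one linear matrix inequality in the data, and their constants are the best that hold for all plants. For an individual plant they are sufficient conditions. Necessary and sufficient ones were obtained for single-channel plants whose zeros are stable except possibly for one positive zero. Exact conditions for several unstable zeros, and numerical bounds on the required gain and on the admissible noise in the data, remain open.

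\begin{thebibliography}{99}
\bibitem{willems} J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~De~Moor. A note on persistency of excitation. \emph{Systems \& Control Letters}, 54:325--329, 2005.
\bibitem{formulas} C.~De~Persis and P.~Tesi. Formulas for data-driven control: Stabilization, optimality, and robustness. \emph{IEEE Trans. Automatic Control}, 65:909--924, 2020.
\bibitem{source} A.~Luppi, C.~De~Persis, and P.~Tesi. On data-driven stabilization of systems with quadratic nonlinearities. arXiv preprint, March 2021.
\bibitem{finsler} H.~J. van Waarde and M.~K. Camlibel. A matrix Finsler's lemma with applications to data-driven control. arXiv:2103.13461, 2021.
\bibitem{qmi} H.~J. van Waarde, M.~K. Camlibel, J.~Eising, and H.~L. Trentelman. Quadratic matrix inequalities with applications to data-based control. arXiv:2203.12959, 2022.
\bibitem{cancel} C.~De~Persis, M.~Rotulo, and P.~Tesi. Learning controllers from data via approximate nonlinearity cancellation. arXiv:2201.10232, 2022.
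\bibitem{noori} S.~Vahedi Noori and P.~Seiler. Data-driven stability and performance analysis of Lurye systems. arXiv:2607.26277, 2026.
\bibitem{ak} M.~Arcak and P.~Kokotovi\'c. Feasibility conditions for circle criterion designs. \emph{Systems \& Control Letters}, 42:405--412, 2001.
\bibitem{alk} M.~Arcak, M.~Larsen, and P.~Kokotovi\'c. Circle and Popov criteria as tools for nonlinear feedback design. \emph{Automatica}, 39:643--650, 2003.
\bibitem{bcl} B.~R. Barmish, M.~Corless, and G.~Leitmann. A new class of stabilizing controllers for uncertain dynamical systems. \emph{SIAM J. Control and Optimization}, 21:246--255, 1983.
\bibitem{blanchini} F.~Blanchini. The gain scheduling and the robust state feedback stabilization problems. \emph{IEEE Trans. Automatic Control}, 45:2061--2070, 2000.
\bibitem{kkk} M.~Krsti\'c, I.~Kanellakopoulos, and P.~Kokotovi\'c. \emph{Nonlinear and Adaptive Control Design}. Wiley, 1995.
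\bibitem{gt} C.~S. G\"unt\"urk and N.~T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. arXiv preprint, 2019.
\bibitem{kkm} B.~Kirchheim, E.~Kopeck\'a, and S.~M\"uller. Do projections stay close together? \emph{J. Mathematical Analysis and Applications}, 350:859--871, 2009.
\bibitem{mp} A.~P. Molchanov and Ye.~S. Pyatnitskiy. Criteria of asymptotic stability of differential and difference inclusions encountered in control theory. \emph{Systems \& Control Letters}, 13:59--64, 1989.
\bibitem{isidori} A.~Isidori. \emph{Nonlinear Control Systems}. Springer, third edition, 1995.
\end{thebibliography}

\end{document}
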